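# The Optimal Number of Straggler Exchanges in Split Federated Learning with Smashed Data Generation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A split learning server can avoid waiting for slow clients by generating their smashed data. This paper determines how much waiting any such mechanism can save. We consider an arbitrary $L$-smooth non-convex network whose first layer is linear, with input dimension $d$, width $k$ and initial loss at most $\Delta$. Gradient descent reaches an $\varepsilon$-stationary point after $O(L\Delta/\varepsilon^2)$ exchanges with the clients. We prove that the optimal number is $\min\{d/k,\sqrt{L\Delta/k}/\varepsilon\}$, up to a polylogarithmic factor. The upper bound is attained by cutting after the first layer and generating exact smashed data for models that the clients have never evaluated. It has no error floor and needs no assumption on data heterogeneity. The lower bound holds for every randomized protocol and every cut layer, even if the server knows the loss function completely and has unlimited memory and computing power. Its proof hides a binary counter in weak spikes of a random data matrix. For deeper cuts, we show that generation leaves an $\varepsilon^{-2}$ term proportional only to the curvature contributed by the client-side model.**

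***Index Terms*—Split federated learning, smashed data generation, stragglers, non-convex optimization, lower bounds**

## I. Introduction

Split federated learning (SFL) lets weak devices train a large model by moving most of its layers to an edge server [2]. Each update then requires a round trip. A client uploads its cut layer activations, called smashed data, and back-propagates the gradient that the server returns. When data are non-IID, slow clients cannot be dropped, so their round trips govern the training time.

Yang and Liu [3] and Xie *et al.* [1] propose that the server generate the missing smashed data from label-wise Gaussian models, an idea also used for classifier calibration in [4]. Their experiments are encouraging, but their convergence bounds retain a gradient dissimilarity term. Three questions remain: (i) Bias: can generated data be used without an error floor? (ii) Speed: can generation improve the order of the number of round trips? (iii) Limits: how many round trips does the best possible generator still need?

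Other SFL methods take several server steps per client round [5] or reuse a smashed gradient for several client steps [6]. To our knowledge, none improves the exponent in the classical $O(L\Delta/\varepsilon^2)$ guarantee for smooth non-convex losses. That rate is optimal for methods that see only values and gradients of the objective [7]. In the corresponding heterogeneous asynchronous model, it is multiplied by the time of the slowest worker [8]. These lower bounds do not apply to SFL, because the server sees the smashed data and owns the loss function.

The closest mathematical work concerns optimization through matrix-vector products. Sequential subspace optimization [9] stores the images of past search directions and optimizes over their span. Low-rank models of the data accelerate problems with decaying spectra [10] and matrix games [11]. Our algorithm combines these ideas with the randomized range finder [12]. Lower bounds in this model are known for eigenvector computation [13], linear regression [14] and matrix games [15]. We know of no tight bound for general smooth non-convex losses, even for $k=1$.

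Our contributions are as follows.

- We give an exact generator that needs $O(1+\sqrt{L\Delta/k}/\varepsilon)$ exchanges. The server takes the same order of gradient steps as ordinary gradient descent.
- We prove a lower bound that matches up to a polylogarithmic factor. This is the main result. It covers all generators, pool sizes, schedules and cut layer decisions. The usual hard instances hide secret directions in the loss, whereas ours has a public loss and keeps every secret in the data.
- We extend the upper bound to nonlinear client-side models.

Section II states the model. Section III presents and analyzes the generator. Section IV proves the lower bound, and Section V concludes.

## II. System Model and Learning Mechanism

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes positive absolute constants that may change from line to line.

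### A. Split Federated Learning System

Samples $x_1,\dots,x_n\in\mathbb R^d$ are divided arbitrarily among the clients. The first layer has weights $U\in\mathbb R^{d\times k}$. All remaining parameters form a vector $v$. The function $\ell_i(z,v)$ applies the rest of the network, including the first activation, to $z\in\mathbb R^k$ and returns the loss for the label of sample $i$.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top/\sqrt n$. The normalized smashed data are $Z=XU$, and the objective is

$$F(U,v)=h(XU,v),\qquad h(Z,v)=\frac1n\sum_{i=1}^n\ell_i(\sqrt n\,Z_i,v).\tag{1}$$

**Assumption 1.** (Bounded inputs) $\|x_i\|\le1$ for all $i$. Hence $\|X\|\le1$.

**Assumption 2.** (Smoothness) The gradient of $h$ is $L$-Lipschitz in $(Z,v)$.

**Assumption 3.** (Initial loss) All $\ell_i$ are nonnegative, and $F(U_0,v_0)\le\Delta$ at the initial point.

### B. Exchanges and Latency

The server knows $h$, the initial point and all problem parameters. It learns about $X$ only through *exchanges*, each of which has two steps.

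1) ***Forward step***: The server sends any $U\in\mathbb R^{d\times k}$ and receives $XU$.

2) ***Backward step***: The server sends any $G\in\mathbb R^{n\times k}$ and receives $X^\top G$.

Each client handles its own rows, so an exchange costs it one forward and one backward pass. The choice $G=\nabla_Zh$ returns $\nabla_UF$. If the slowest client needs time $\tau$ per exchange, then $N$ exchanges cause a waiting time of $N\tau$.

A server that knows $h$ can use one exchange to simulate a client's pass on a mini-batch, at a deeper cut, or through the whole network. A lower bound on exchanges therefore bounds the number of such passes too.

### C. Problem Formulation

Let $N^\star$ be the least $N$ for which some randomized protocol with $N$ exchanges outputs a point with $\|\nabla F\|\le\varepsilon$, with probability at least $0.9$, on every instance satisfying Assumptions 1–3. The number of samples and the dimension of $v$ are unrestricted. Define

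$$\Gamma=\min\Big\{\frac dk,\ \frac1\varepsilon\sqrt{\frac{L\Delta}{k}}\Big\}.\tag{2}$$

We show that $N^\star$ equals $\Gamma$ up to a power of $\log\Gamma$.

## III. Smashed Data Generating Mechanism and Convergence Analysis

### A. Smashed Data Generating Mechanism

The server keeps a matrix $P$ with orthonormal columns in $\mathbb R^d$, together with a pool containing $XU_0$ and $XP$. For any model $U=U_0+P\Theta$ it generates

$$Z=XU_0+(XP)\Theta.\tag{3}$$

These are exactly the smashed data that the clients would have sent. The server can thus train both $v$ and part of the client-side model on its own.

**Algorithm 1** Training with Exact Generation

1. Obtain $XU_0$. Either start with $P$ empty, or use a *warm start*: draw a standard Gaussian $\Omega\in\mathbb R^{n\times(2q+1)}$, obtain $X^\top\Omega$, let $P$ be an orthonormal basis of its range, and obtain $XP$.
2. Using (3), run gradient descent on $(\Theta,v)$ with step $1/L$ until the gradient norm is at most $\varepsilon/2$.
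3. Obtain $\nabla_UF$ by a backward step and set $E=(I-PP^\top)\nabla_UF$. If $\|E\|\le\varepsilon/2$, return $(U,v)$.
4. Append an orthonormal basis of the columns of $E$ to $P$, and obtain its image by a forward step. Set $U\leftarrow U-\frac{\|E\|^2}{L\|XE\|^2}E$ and go to step 2.

### B. Convergence Analysis

We use the following known result.

**Lemma 1** ([12, Theorem 10.6]). *Let $A$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $q,q'\ge2$, with $q+q'$ at most the smaller dimension of $A$. If $\Omega$ is standard Gaussian with $q+q'$ columns and $\Pi$ projects onto the range of $A\Omega$, then*

$$\mathbb E\|(I-\Pi)A\|_{\rm op}\le\Big(1+\sqrt{\tfrac q{q'-1}}\Big)\sigma_{q+1}+\frac{e\sqrt{q+q'}}{q'}\Big(\sum_{j>q}\sigma_j^2\Big)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 returns a point with $\|\nabla F\|\le\varepsilon$, and step 2 takes at most $8L\Delta/\varepsilon^2$ gradient steps in total. Without the warm start, it uses at most $1+\sqrt{8L\Delta}/\varepsilon$ exchanges. With the warm start and $q=\lceil\sqrt{kL\Delta}/\varepsilon\rceil+1$, it uses at most $C(1+\sqrt{L\Delta/k}/\varepsilon)$ exchanges with probability at least $0.9$.*

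*Proof:* The gradient in step 2 is $(P^\top\nabla_UF,\nabla_vF)$, so the returned point is $\varepsilon$-stationary. Since $\|XP\|_{\rm op}\le1$, the objective in step 2 is $L$-smooth. Each of its steps lowers $F$ by at least $\varepsilon^2/(8L)$.

Suppose step 4 is executed $N$ times, and put $\theta_t=\|XE\|^2/\|E\|^2$ at the $t$-th execution. This is positive because $\langle\nabla_Zh,XE\rangle=\|E\|^2$. Smoothness gives

$$F(U-sE,v)\le F(U,v)-s\|E\|^2+\tfrac L2s^2\|XE\|^2,$$

so step 4 lowers $F$ by at least $\varepsilon^2/(8L\theta_t)$. The total decrease is at most $\Delta$. This proves the bound on gradient steps and shows that

$$\sum_{t=1}^N\theta_t^{-1}\le 8L\Delta/\varepsilon^2.\tag{4}$$

Let $B_t$ be the basis appended at the $t$-th execution. These bases are mutually orthogonal, so $\sum_t\theta_t\le\sum_t\|XB_t\|^2\le1$. By the Cauchy–Schwarz inequality and (4), $N^2\le8L\Delta/\varepsilon^2$.

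The warm start costs $O(1+q/k)$ exchanges. Let $\delta=\|X(I-PP^\top)\|_{\rm op}$ at its end. Lemma 1 with $q'=q+1$ and $\sigma_{q+1}\le(q+1)^{-1/2}$ gives $\mathbb E\delta\le6/\sqrt q$. If the dimension condition of the lemma fails, then $\delta=0$ almost surely. Thus $\delta\le60/\sqrt q$ with probability at least $0.9$. Every $\theta_t$ is at most $\delta^2$, so (4) gives $N\le CL\Delta/(q\varepsilon^2)$. ∎

Taking $P=I$ costs $\lceil d/k\rceil$ exchanges. Hence $N^\star\le C(1+\Gamma)$.

**Remark 1.** In a hierarchical system, each edge server stores the rows of the pool that belong to its clients, and step 2 uses only edge-to-cloud links. Every exchange reveals $k$ linear measurements of each sample, as ordinary SFL does at this cut. We make no privacy claim.

### C. Deeper Cut Layers

Let a nonlinear client-side model with parameters $u$ produce normalized smashed data $c(u)$, with Jacobian $J(u)$, and let $F(u,v)=h(c(u),v)$. An exchange now returns $c(u)$ and $J(u)^\top g$ for $u$ and $g$ chosen by the server.

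**Theorem 2.** *Suppose Assumptions 2 and 3 hold, $\|J(u)\|\le1$, and $\|J(u)-J(u')\|_{\rm op}\le\beta\|u-u'\|$ for all $u,u'$. Put $g_0=\sqrt{2L\Delta}$. A deterministic protocol finds an $\varepsilon$-stationary point with*

$$O\Big(1+\frac{\sqrt{L\Delta}}\varepsilon+\frac{(\beta L^2)^{1/3}\Delta}{\varepsilon^{5/3}}+\frac{\beta g_0\Delta}{\varepsilon^2}\Big)$$

*exchanges.*

*Proof:* See Appendix A. ∎

The corresponding bound for gradient descent is $O((L+\beta g_0)\Delta/\varepsilon^2)$. Generation moves the term $L\Delta/\varepsilon^2$ to lower order. We do not claim that Theorem 2 is tight in all regimes.

## IV. Optimality Among All Generating Mechanisms

We construct data containing $T$ secrets that can be found only one after another. A public loss recognizes the secrets, and it has no stationary point until the last one is found.

Two requirements compete. The data matrix must have rank about $kT$, since a larger rank makes its singular values too small. The loss must also record $T$ units of progress, although only a few secrets can be recognized at once in so small a space. We resolve this with a binary counter that reuses $O(\log T)$ registers of geometrically growing scale. The counter adapts the chains of [7], and its reuse of registers is in the spirit of Bennett's checkpointing [16].

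Throughout, $D$ is a sufficiently large integer, $b=D+1$ and $T=2^b-1$. The symbol $o(1)$ refers to $D\to\infty$, uniformly in $k$.

### A. A Counter That Reuses Its Registers

Number the nodes of a complete binary tree of height $D$ by $1,\dots,T$ in post-order. Let $j(t)$ be the height of node $t$. The root is $T$, and the right child of an internal node $t$ is $t-1$.

Fix smooth nondecreasing functions $\chi,\Lambda,\Phi$ with bounded first and second derivatives, such that:

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\Lambda=0$ on $(-\infty,\frac12]$, $\Lambda\le3$, and $\Lambda'\ge1$ on $[1,2]$;
- $\Phi(y)=1/(1+e^{-y})$.

For $\xi,\eta\in\mathbb R^T$, set $\chi_0=1$ and

$$\chi_t=\chi(\xi_t),\qquad\Lambda_t=\Lambda(\xi_t),\qquad\pi_t=\chi_{t-1}\Phi(\eta_t).\tag{5}$$

Let $H_j=4(j+1)2^j$. For a leaf, put $V_t=\pi_t$. For an internal node of height $j$ with left child $l$, put

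$$V_t=(1-\chi_l)V_l+\chi_l(V_{t-1}+H_{j-1})+2^j(\Lambda_l+\pi_t).\tag{6}$$

Write $\gamma_t=\partial V_T/\partial\xi_t+\partial V_T/\partial\eta_t$.

**Lemma 2.** *(a) All partial derivatives of $V_T$ are nonnegative, and $\sum_{t:j(t)=j}\gamma_t\le Cb2^j$ for every $j$.*

*(b) If $\xi_T<2$, then some node $t$ has $\xi_t<2$ and $\gamma_t\ge2^{j(t)}\Phi'(\eta_t)$.*

*Proof:* (a) Induction gives $0\le V_t\le H_{j(t)}$. Hence $V_{t-1}+H_{j-1}-V_l\ge0$, and the right side of (6) is nondecreasing in each of $\chi_l,V_l,V_{t-1},\Lambda_l,\pi_t$. This proves nonnegativity.

Let $\kappa_t$ be the product of the weights $\chi_l$ or $1-\chi_l$ along the path from the root to $t$. It is the coefficient of $V_t$ in $V_T$, and these coefficients sum to one at each height. Consider a node $t$ of height $j$. Its variable $\eta_t$ contributes at most $2^j\kappa_t$ to $\gamma_t$. Its variable $\xi_t$ contributes at most $CH_j\kappa_{t'}$ through the formula for its parent $t'$. If $t$ is a left child, $\xi_t$ also contributes at most $C\kappa_{t+1}$ through the leaf $t+1$. Summing proves the bound.

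(b) We prove the claim for every $V_t$ in place of $V_T$, assuming that $\xi_t<2$ and that $\chi_{s-1}=1$ for the first leaf $s$ of the subtree of $t$. For a leaf, $\partial\pi_t/\partial\eta_t=\Phi'(\eta_t)$. For an internal node there are four cases. In each, the contributions that we omit are nonnegative.

1. If $\xi_l\le1$, then $V_l$ has weight one. Apply induction to $l$.
2. If $1<\xi_l<2$, then node $l$ works because of the term $2^j\Lambda_l$.
3. If $\xi_l\ge2$ and $\xi_{t-1}<2$, then $V_{t-1}$ has weight one and its first leaf is $l+1$. Apply induction to $t-1$.
4. If $\xi_l\ge2$ and $\xi_{t-1}\ge2$, then node $t$ works because of the term $2^j\pi_t$. ∎

### B. Hiding the Counter in the Data

We use the following parameters, whose exponents are not optimized:

$$r=kTb^{21},\quad p=kTb^{35},\quad M=\lceil e^{kTb^{10}}\rceil,\quad Q=kTb,$$
$$\lambda=b^{-4},\qquad\alpha=b^{-19},\qquad\alpha'=b^{-26}.$$

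They satisfy

$$r\alpha=bQ,\qquad p\alpha'=b^8Q,\qquad p\lambda^2\alpha'=r\alpha/b,\qquad p\lambda^2\alpha=p\alpha'/b.\tag{7}$$

The public *codebook* consists of independent $\mathcal N(0,I_p/p)$ vectors $m_0$ and $a_t(s),m_t(s)$, for $1\le t\le T$ and $1\le s\le M$.

The *secrets* are independent uniform indices $s_t\in\{1,\dots,M\}$ and independent vectors $w_t\sim\mathcal N(0,I_r/r)$. Abbreviate $a_t=a_t(s_t)$ and $m_t=m_t(s_t)$. With $\Xi\in\mathbb R^{p\times r}$ having independent $\mathcal N(0,1/p)$ entries, set

$$Y=\Xi+\lambda\sum_{t=1}^T(a_t+m_{t-1})w_t^\top.\tag{8}$$

Multiplying $Y^\top$ by $m_{t-1}$ approximately reveals $w_t$. Multiplying $Y$ by $w_t$ then identifies $s_t$, and hence $m_t$. We will show that this sequence cannot be shortened.

Let $A=[a_1,\dots,a_T]$, $B=[m_0,\dots,m_{T-1}]$ and $W=[w_1,\dots,w_T]$.

**Lemma 3.** *With probability $1-o(1)$, the following hold.*

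*(a) All codebook vectors have norm at most $2$, and distinct ones have inner product at most $Cb^{-25/2}$ in absolute value.*

*(b) For every $t$ and every orthogonal projection $\Pi$ of rank at most $Q$, the fraction of indices $s$ with $\|\Pi a_t(s)\|^2+\|\Pi m_t(s)\|^2>\alpha'$ is at most $2e^{-p\alpha'/8}$.*

*(c) Each of $Y^\top Y-I$, $W^\top W-I$, $Y^\top A/\lambda-W$ and $Y^\top B/\lambda-W$ has operator norm at most $Cb^{-3}$.*

*(d) $\|Y^\top a_t(s)\|/\lambda\le Cb^{-3}$ whenever $s\ne s_t$.*

*Proof:* See Appendix B. ∎

The next lemma uses a truncated likelihood ratio, as Simchowitz *et al.* [13] do for planted eigenvectors. Our spikes lie below the spectral detection threshold, so information about later secrets is not amplified.

**Lemma 4.** *Fix a codebook satisfying (a) and (b) of Lemma 3. Consider any randomized procedure with at most $T-1$ rounds. In each round it makes a batch of at most $kb$ products with $Y$, and then a batch of at most $kb$ products with $Y^\top$. With probability $1-o(1)$, its output $u\in\mathbb R^r$ satisfies $|\langle w_T,u\rangle|\le\sqrt\alpha\,\|u\|$.*

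*Proof:* See Appendix C. ∎

### C. A Public Server-Side Loss

Write $Z=(2^{j/2}z_j)_{j=0}^D$ with $z_j\in\mathbb R^p$. Block $j$ is the register for nodes of height $j$.

Choose a smooth $\varphi$ with $\varphi(x)=x$ on $[0,b^2]$, $\varphi\le2b^2$, $0\le\varphi'\le1$ and $|\varphi''|\le C$. Put $\hat z_j=\varphi(\|z_j\|)z_j/\|z_j\|$, with $\hat z_j=0$ at $z_j=0$. Fix also a smooth nondecreasing $\omega$ that vanishes on $(-\infty,\frac14]$ and is the identity on $[\frac12,\infty)$.

Replace (5) by sums over the codebook:

$$\Sigma_t=\sum_s\omega\Big(\frac{\langle a_t(s),\hat z_{j(t)}\rangle}\lambda\Big),\qquad\chi_t=\chi(\Sigma_t),\qquad\Lambda_t=\Lambda(\Sigma_t),$$

$$\pi_t=\sum_s\chi\Big(\frac{\langle a_{t-1}(s),\hat z_{j(t-1)}\rangle}\lambda\Big)\,\Phi\Big(\frac{\langle m_{t-1}(s),\hat z_{j(t)}\rangle}\lambda\Big)\quad(t\ge2),\tag{9}$$

and $\pi_1=\Phi(\langle m_0,\hat z_0\rangle/\lambda)$. Let $\widetilde V(Z)$ be the value at the root given by (6), and define

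$$h_0(Z)=\frac{\|Z\|^2}{200}+\sup\widetilde V-\widetilde V(Z).\tag{10}$$

This function depends on the codebook and not on the secrets.

**Lemma 5.** *If Lemma 3(a) holds, then $h_0\ge0$, $h_0(0)\le b^CT$, and $\nabla h_0$ is $b^C$-Lipschitz on all of $\mathbb R^{bp}$.*

*Proof:* See Appendix D. ∎

Let $X_0$ be block diagonal with $b$ copies of $Y$.

**Lemma 6.** *Suppose the conclusions of Lemma 3 hold. Let $Z=(2^{j/2}Yu_j)_{j=0}^D$, where $|\langle w_T,u_D\rangle|\le\sqrt\alpha\|u_D\|$. Then $\|X_0^\top\nabla h_0(Z)\|\ge1/200$.*

*Proof:* Put $f(u)=h_0(Z)$. Block $j$ of $X_0^\top\nabla h_0(Z)$ is $2^{-j/2}\nabla_{u_j}f$. It suffices to find $j$ with $\|\nabla_{u_j}f\|\ge2^j/200$.

For every $u$ we have $\hat z_j=Y\hat u_j$, where $\hat u_j$ is a multiple of $u_j$ of norm at most $4b^2$. By Lemma 3(d), every codeword $a_t(s)$ with $s\ne s_t$ enters (9) with an argument of size $O(1/b)$, so its term vanishes. Therefore $\widetilde V(Z)=V_T(\xi,\eta)$, where

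$$\xi_t=\langle Y^\top a_t,\hat u_{j(t)}\rangle/\lambda,\qquad\eta_t=\langle Y^\top m_{t-1},\hat u_{j(t)}\rangle/\lambda.$$

Lemmas 2(a) and 3(c) give

$$\Big\|\nabla_{\hat u_j}V_T-\sum_{t:j(t)=j}\gamma_tw_t\Big\|\le Cb^{-2}2^j,\qquad\|\nabla_{\hat u_j}V_T\|\le Cb2^j.\tag{11}$$

First suppose that $\|Yu_j\|\ge b^2$ for some $j$. Move $u_j$ radially outward at unit speed. The quadratic term in (10) grows at rate at least $2^jb^2/200$. The vector $\hat u_j$ moves at speed $\varphi'\le1$, so $V_T$ changes at rate at most $Cb2^j$. This gives the claim for large $b$.

Otherwise $\hat u=u$ near the given point, and all $\|u_j\|\le2b^2$. By Lemma 3(c), the three numbers $\xi_t$, $\eta_t$ and $\langle Yw_t,Yu_{j(t)}\rangle$ are within $C/b$ of $\langle w_t,u_{j(t)}\rangle$. In particular $\xi_T<2$.

Take $t$ from Lemma 2(b) and let $j=j(t)$. Then $\eta_t\le3$. By (11) and Lemma 3(c),

$$\langle w_t,\nabla_{u_j}f\rangle\le2^j\Big(\frac{\eta_t}{100}-\Phi'(\eta_t)+\frac Cb\Big).$$

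Since $\Phi'\ge0.045$ on $[-3,3]$, we have $y/100-\Phi'(y)\le-0.015$ for all $y\le3$. The right side is thus at most $-2^j/100$. As $\|w_t\|\le2$, the claim follows. ∎

### D. The Lower Bound

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $\Gamma\ge C$,*

$$\frac{\Gamma}{(\log\Gamma)^C}\le N^\star\le C\,\Gamma.\tag{12}$$

*The lower bound holds with exact real-valued messages and no restriction on the server's memory or computation.*

*Proof:* The upper bound was proved in Section III. For the lower bound, we scale the construction and put it in the form (1).

*Data.* Give one client $n=bp$ samples, namely the rows of $X_0/2$, padded with zeros to dimension $d\ge br$. Lemma 3(c) implies Assumption 1. Apart from the padding, $X=\delta X_0$ with $\delta=1/(2\sqrt n)$. The loss will depend only on the first column of $U$, so we treat $Z$ as a vector.

*Scaling.* Let $L_0=b^C$ be the smoothness constant in Lemma 5. Set

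$$L_1=\frac L6,\qquad\sigma=\frac{600\,\varepsilon L_0}{L_1\delta},\qquad h_1(Z)=\frac{L_1\sigma^2}{L_0}h_0(Z/\sigma).$$

Then $h_1$ is nonnegative and $L_1$-smooth, and

$$h_1(0)\le b^CkT^2\varepsilon^2/L.\tag{13}$$

Let $u$ denote block $D$ of the first column of $U$. By Lemma 6,

$$|\langle w_T,u\rangle|\le\sqrt\alpha\|u\|\quad\Longrightarrow\quad\|X^\top\nabla h_1(Z)\|\ge3\varepsilon.\tag{14}$$

*Per-sample form.* We use a sup-convolution, as in [17]. Let $\mu=2L_1$ and define

$$R(v)=\max_{Z'}\big\{h_1(Z')-\tfrac\mu2\|Z'-v\|^2\big\},\qquad\ell_i(z,v)=\tfrac\mu2(z_1-\sqrt n\,v_i)^2+R(v).$$

We have $R\ge h_1\ge0$. The function $\psi=\frac\mu2\|\cdot\|^2-h_1$ is $L_1$-strongly convex. In terms of its convex conjugate,

$$h(Z,v)=\tfrac\mu2\|Z\|^2-\mu\langle Z,v\rangle+\psi^*(\mu v).$$

Since $\nabla\psi^*$ is $(1/L_1)$-Lipschitz, $h$ is $3\mu=L$-smooth. With $U_0=0$ and $v_0=-\nabla h_1(0)/\mu$, the initial loss is $h_1(0)$.

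Put $Z'=\nabla\psi^*(\mu v)$. Then $\nabla_vh=\mu(Z'-Z)$ and $\nabla_Zh=\mu(Z-Z')+\nabla h_1(Z')$. Hence

$$\|\nabla_Zh-\nabla h_1(Z)\|\le\tfrac32\|\nabla_vh\|.$$

Every $\varepsilon$-stationary point of $F$ therefore has $\|X^\top\nabla h_1(Z)\|\le\frac52\varepsilon$, and so violates the premise of (14).

*Conclusion.* Choose the largest $D$ with $Tb^{C_1}\le\Gamma$, for a sufficiently large absolute constant $C_1$. Then $br\le d$, the right side of (13) is at most $\Delta$, and $T-1\ge\Gamma/(\log\Gamma)^C$.

The protocol's input depends only on the codebook, and each exchange is one round of the kind allowed in Lemma 4. Suppose it makes at most $T-1$ exchanges. With probability $1-o(1)$, the instance satisfies Assumptions 1–3 and the output is not $\varepsilon$-stationary. Averaging over instances gives one admissible instance on which the protocol fails with probability $1-o(1)$. ∎

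**Remark 2.** Adding $n$ samples with zero loss at arbitrarily fast clients changes only constants in this proof. A straggler that holds half of the data and needs time $\tau$ per pass can therefore force a training time of $\tau\Gamma/(\log\Gamma)^C$ under any asynchronous schedule. Section III achieves a waiting time of $O(\tau\Gamma)$.

## V. Conclusion

In the worst case over smooth non-convex networks, smashed data generation reduces the number of exchanges from order $L\Delta/\varepsilon^2$ to order $\min\{d/k,\sqrt{L\Delta/k}/\varepsilon\}$. No protocol improves on this by more than a polylogarithmic factor. The generator that attains the bound models how the smashed data change with the client-side weights.

Our upper bounds use passes over the full local datasets. The optimal complexity under a mini-batch constraint remains open, as does tightness for a prescribed deep cut.

## Appendix

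### A. Proof of Theorem 2

A nonnegative $L$-smooth function satisfies $\|\nabla h\|\le g_0$ wherever $h\le\Delta$. We may assume $g_0>\varepsilon$, since otherwise the initial point suffices. Fix an integer $1\le s\le2g_0/\varepsilon$ and put

$$\rho=\frac{\varepsilon}{128(L/s+\beta g_0)},$$

so that $\beta\rho\le1/s$.

The protocol runs in epochs. An epoch starts at an anchor $\bar u$ with $P$ empty. It ends when an iteration finishes with $\beta\|u-\bar u\|>1/s$. Each iteration stays within distance $2\rho$ of its starting point, so $\|J-J(\bar u)\|_{\rm op}\le3/s$ at all points considered.

The server keeps a matrix $S$ with $\|S-J(\bar u)P\|_{\rm op}\le1/s$. Each column costs one exchange, using a sufficiently small finite difference at $\bar u$. Thus $\|JP-S\|_{\rm op}\le4/s$. An iteration has two steps.

*Generated step.* Obtain $z=c(u)$ and $J^\top g$, where $J=J(u)$ and $g=\nabla_Zh(z,v)$. Define

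$$m(\zeta,v')=h(z+S\zeta,v')+\langle(JP-S)^\top g,\zeta\rangle.$$

We compare $m$ with $F(u+P\zeta,v')$ for $\|(\zeta,v'-v)\|\le\rho$. The true and generated smashed data differ by at most $4\rho/s$, so the corresponding gradients of $h$ differ by at most $4L\rho/s$.

Let $g'$ and $\tilde g$ be the true and generated smashed gradients, and let $J'=J(u+P\zeta)$. The gradients in $\zeta$ differ by

$$(J'P-S)^\top(g'-g)+((J'-J)P)^\top g+S^\top(g'-\tilde g).$$

Using $\|g'-g\|\le L\rho$ and $\|S\|_{\rm op}\le2$, the full gradients differ by at most $16(L/s+\beta g_0)\rho=\varepsilon/8$.

Follow the unit-speed descent flow of $m$ until $\|\nabla m\|\le\varepsilon/4$ or the path has length $\rho$. Along the path, $F$ falls at rate at least $\varepsilon/8$. If the length reaches $\rho$, end the iteration. Otherwise $\|(P^\top\nabla_uF,\nabla_vF)\|\le3\varepsilon/8$, and we continue.

*Client step.* Obtain $E=(I-PP^\top)\nabla_uF$ at the new point, and stop if $\|E\|\le\varepsilon/2$. Otherwise put $e=E/\|E\|$ and obtain $c(u-\rho e)$.

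If $\|c(u-\rho e)-c(u)\|\le4\rho/\sqrt s$, move to $u-\rho e$. This lowers $F$ by at least

$$\rho\varepsilon/2-\beta g_0\rho^2/2-8L\rho^2/s\ge\rho\varepsilon/4.$$

If not, then $\|J(\bar u)e\|\ge4/\sqrt s-3/s\ge1/\sqrt s$, and we append $e$ to $P$ without moving. Since $\|J(\bar u)\|\le1$, this happens at most $s$ times per epoch.

*Counting.* The total path length is at most $8\Delta/\varepsilon$, so there are at most $1+8\beta s\Delta/\varepsilon$ epochs. Every iteration uses $O(1)$ exchanges. Each one except the last either lowers $F$ by $\rho\varepsilon/8$ or appends a column. The total is

$$O\Big(\frac{L\Delta}{s\varepsilon^2}+\frac{\beta g_0\Delta}{\varepsilon^2}+s+\frac{\beta s^2\Delta}\varepsilon\Big).$$

Take $s=\lceil\min\{g_0/\varepsilon,(L/(\beta\varepsilon))^{1/3}\}\rceil$. When $s=1$, the last term is dominated by the second. The stated bound follows. ∎

### B. Proof of Lemma 3

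We use three standard facts [18].

- An $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ has all singular values within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, except with probability $2e^{-x^2/2}$.
- A chi-squared variable with $\nu$ degrees of freedom exceeds $x\ge3\nu$ with probability at most $2^{\nu/2}e^{-x/4}\le e^{-x/8}$.
- For $M$ independent samples and a class of sets of VC dimension $\nu$, the expected largest gap between empirical and true probabilities is at most $C\sqrt{\nu/M}$.

(a) There are $2TM+1$ vectors, and $\log(2TM+1)/p\le Cb^{-25}$. Gaussian tail bounds and a union bound give the claim.

(b) For fixed $\Pi$, the variable $p(\|\Pi a\|^2+\|\Pi m\|^2)$ is chi-squared with at most $2Q$ degrees of freedom. By (7), the event has probability at most $e^{-p\alpha'/8}$. These events are half-spaces in $aa^\top+mm^\top$, so their VC dimension is at most $p^2+1$. By Markov's inequality, all empirical fractions are within $M^{-1/4}\le e^{-p\alpha'/8}$ of the true probabilities, except with probability $CTpM^{-1/4}=o(1)$.

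(c) The singular value bound gives, with probability $1-o(1)$,

$$\|\Xi^\top\Xi-I\|_{\rm op}\le C\sqrt{r/p},\qquad\|W^\top W-I\|_{\rm op}\le C\sqrt{T/r},$$
$$\|[A,B]^\top[A,B]-I\|_{\rm op}\le C\sqrt{T/p}.$$

Conditioning on $[A,B]$, it also gives $\|\Xi^\top[A,B]\|_{\rm op}\le C\sqrt{r/p}=Cb^{-7}$. Substituting $Y=\Xi+\lambda(A+B)W^\top$ proves the four bounds.

(d) Given the indices $s_t$, every other codeword is independent of $Y$. If $\|Y\|_{\rm op}\le2$, such a codeword satisfies $\|Y^\top a_t(s)\|\le C\sqrt{r/p}$ except with probability $e^{-r}$. Finally, $TMe^{-r}=o(1)$. ∎

### C. Proof of Lemma 4

Fix the random seed of the procedure, and treat its output as a forward query in round $T$. There are at most $Q$ queries of each kind. Let $\Pi_i$ and $\Pi_i'$ project onto the spans of the forward and backward queries in rounds $1,\dots,i$. Consider the conditions

$$\mathsf F_i:\quad\|\Pi_iw_t\|^2\le\alpha\quad\text{for all }t\ge i,$$
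$$\mathsf B_i:\quad\|\Pi'_ia_t\|^2+\|\Pi'_im_t\|^2\le\alpha'\quad\text{for all }t\ge i,$$

in the order $\mathsf F_1,\mathsf B_1,\mathsf F_2,\dots,\mathsf F_T$. The last one implies the lemma. We bound the probability of each possible first violation, intersected with the event that all $\|w_t\|\le2$. That event has probability $1-o(1)$.

*Change of measure.* Process the queries one at a time, orthonormalizing each against earlier queries of the same kind. Let $\Pi,\Pi'$ be the current projections. A new forward direction $q$ reveals $(I-\Pi')Yq$, and a new backward direction $y$ reveals $y^\top Y(I-\Pi)$. The rest of each answer is already known.

The procedure thus observes coordinates $\langle E_l,Y\rangle$ along adaptively chosen orthonormal matrices $E_l$. Given the secrets and the past, each coordinate is Gaussian with mean $\langle E_l,Y-\Xi\rangle$ and variance $1/p$.

Let $K$ be a matrix determined by the secrets. Define a reference law $\mathbb P_0$ by subtracting $\langle E_l,K\rangle$ from the mean of selected observations, leaving the law of the secrets unchanged. The selection will be either all observations or all backward observations. Let $\mathcal E=p\sum_l\langle E_l,K\rangle^2$, summed over the selection, and let $\mathcal L=d\mathbb P/d\mathbb P_0$.

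Successive Gaussian integration gives $\mathbb E_0[\mathcal L^2e^{-\mathcal E}]=1$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$\mathbb P(\mathcal A,\ \mathcal E\le x)\le\big(e^x\,\mathbb P_0(\mathcal A)\big)^{1/2}.\tag{15}$$

We apply (15) to the observations made before the violating batch is chosen.

*First violation in $\mathsf F_i$, at $t\ge i$.* Subtract $K=\lambda(a_t+m_{t-1})w_t^\top$ from the backward observations only. If $i=1$, then $\mathcal E=0$. Otherwise $\mathsf B_{i-1}$ covers both $t-1$ and $t$, and (7) gives

$$\mathcal E\le p\|\Pi'_{i-1}K\|^2\le16p\lambda^2\alpha'=16r\alpha/b.$$

Under $\mathbb P_0$, the observations depend on $w_t$ only through its coordinates along forward directions already queried. Its coordinates along successive forward directions are therefore independent $\mathcal N(0,1/r)$ variables. Hence $\mathbb P_0(\|\Pi_iw_t\|^2>\alpha)\le e^{-r\alpha/8}$. By (15), this violation has probability at most $e^{-r\alpha/20}$ for large $b$.

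*First violation in $\mathsf B_i$, at $t\ge i$.* Subtract $K=\lambda(a_tw_t^\top+m_tw_{t+1}^\top)$ from all observations, where $w_{T+1}=0$. The earlier conditions and (7) give

$$\mathcal E\le p\big(\|K\Pi_i\|^2+\|\Pi'_{i-1}K\|^2\big)\le Cp\lambda^2(\alpha+\alpha')\le Cp\alpha'/b,$$

with $\Pi'_0=0$. Under $\mathbb P_0$, the observations, and hence $\Pi'_i$, are independent of $s_t$. Lemma 3(b) bounds the reference probability of a violation by $2e^{-p\alpha'/8}$. By (15), its true probability is at most $2e^{-p\alpha'/20}$.

There are at most $2T^2$ possible first violations, and both $r\alpha$ and $p\alpha'$ are at least $Tb^2$. A union bound completes the proof. ∎

### D. Proof of Lemma 5

We first bound the number of nonzero terms in (9). Suppose $N$ codewords have inner product at least $\lambda/4$ with a vector of norm at most $2b^2$. Summing these codewords and using Lemma 3(a) gives

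$$N\lambda/4\le2b^2\big(4N+CN^2b^{-25/2}\big)^{1/2}.$$

Since $\lambda^2/b^4=b^{-12}$, it follows that $N\le Cb^{12}$ for large $b$. The remaining terms vanish together with their derivatives.

The map $z\mapsto\hat z$ has bounded first and second derivatives. Thus $\chi_t,\Lambda_t,\pi_t$ and their first two derivatives in the variables $z_j$ are bounded by $b^C$.

At a node of height $j$, the quantities $\chi_l,\Lambda_l,\pi_t$ in (6) depend only on blocks of index at least $j-1$. Since $z_i=2^{-i/2}Z_i$, there is $K_0=b^C$ such that their derivatives of order $\nu\in\{0,1,2\}$ in $Z$ have operator norm at most $K_02^{-\nu j/2}$. We may also assume $H_j\le K_02^j$.

Let $e_j^{(\nu)}$ bound the derivatives of order $\nu$ of all the functions $V_t$ of height $j$. At the leaves these bounds are at most $K_0$. Because $0\le\chi_l\le1$, formula (6) takes a convex combination of the children. The product rule then gives, in turn,

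$$e_j^{(0)}\le e_{j-1}^{(0)}+CK_02^j,\qquad e_j^{(1)}\le e_{j-1}^{(1)}+CK_0^22^{j/2},\qquad e_j^{(2)}\le e_{j-1}^{(2)}+CK_0^3.$$

Each inequality uses the geometric sums of the preceding ones. Hence $0\le\widetilde V\le CK_0T$ and $\|\nabla^2\widetilde V\|_{\rm op}\le CbK_0^3$. The lemma follows from (10). ∎

## References

[1] C. Xie, Z. Chen, W. Yi, H. Xing, C.-T. Lam, and A. Nallanathan, "Straggler-resilient hierarchical split federated learning via smashed data generation," manuscript.

[2] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[3] J. Yang and Y. Liu, "GAS: Generative activation-aided asynchronous split federated learning," arXiv:2409.01251, 2024.

[4] M. Luo *et al.*, "No fear of heterogeneity: Classifier calibration for federated learning with non-IID data," in *Proc. NeurIPS*, 2021.

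[5] D. Liang *et al.*, "Towards straggler-resilient split federated learning: An unbalanced update approach," in *Proc. NeurIPS*, 2025.

[6] J. Bae and J.-H. Ahn, "CoeF-SFL: Preserving collaborative server-client learning with enhanced communication efficiency," arXiv:2609.34360, 2026.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[9] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion, Tech. Rep., 2005.

[10] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," preprint, 2023.

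[11] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," in *Proc. FOCS*, 2025.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, 2011.

[13] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[14] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[15] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," in *Proc. COLT*, 2025.

[16] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, no. 4, 1989.

[17] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

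[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
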